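# A Sharp Lower Bound for Constrained Variable Selection in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how weak the coefficients can be if a model obeying grouping, hierarchical and anti-hierarchical constraints (Farcomeni, 2007) is to be selected exactly. To each set of constraints we attach a number $\kappa$, obtained by counting the ways in which an admissible model can be enlarged. For every design with normalized columns, uniformly reliable selection needs standardized signals of size at least $\kappa-O(1)$. For orthogonal designs, known variance and groups of bounded size, $\kappa+O(1)$ suffices if the hierarchy has bounded depth, and $\kappa+O(\sqrt{\log(\kappa+2)})$ suffices at any depth. When exclusions are pairwise, the second bound is attained in randomized polynomial time, although $\kappa$ is NP-hard to approximate within any factor below 2.

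**Keywords:** Constraints, exact recovery, graph containers, median model, minimax lower bound

## 1 Introduction

Suppose that a response is regressed on many predictors, only some combinations of which make an acceptable model. Farcomeni (2007) treats three kinds of restriction. Certain variables enter together (*grouping*), certain variables require others (*hierarchy*), and certain variables rule others out (*anti-hierarchy*). He builds these into a prior and studies consistency of the most probable model and of the median model of Barbieri and Berger (2004), with the dimension and the coefficients held fixed. His simulations suggest that correct constraints make selection easier. We ask how much easier they can make it, for any method and in any dimension.

The answer is known when the only constraint is a bound $s\le p/2$ on the number of variables. With $p$ orthogonal predictors, the critical standardized signal is about $\sqrt{2\log s}+\sqrt{2\log(p-s)}$ (Butucea *et al.*, 2018). Butucea *et al.* (2023) refine this theory and extend it to groups.

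For other structures, the results we know give rates. Soni and Haupt (2014) treat trees, and Liu *et al.* (2025) treat sparsity within and between groups. Abramovich and Grinshtein (2013) and She *et al.* (2018) obtain minimax prediction rates under structural constraints. The closest general result is due to Krishnamurthy (2015). It covers every finite family of normal means, but its necessary and sufficient signal strengths are at least a factor 2 apart, which is a factor 4 in sample size. Its estimator is maximum likelihood, which under anti-hierarchical constraints is a maximum weight independent set problem.

We close this gap for every hierarchy combined with arbitrary exclusions, when the design is orthogonal, the variance is known and the groups have bounded size. The threshold is given by an explicit counting formula, and the lower bound holds for all designs with normalized columns. The formula is local: it involves only the groups that can be added directly to one admissible model. For pairwise exclusions we also give a polynomial-time selector that attains the threshold to first order.

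Section 2 defines the threshold and a sequential strategy for model choice. Section 3 states the results, Section 4 gives examples, and Section 5 comments on correlated designs. Proofs are in the appendices.

## 2 A framework for constrained selection

We observe $Y\sim N(X\beta,\sigma^2I_n)$, with $\sigma$ known. The $p$ columns of $X$ are split into groups $G_1,\dots,G_g$, each of size at most $m$. Throughout,
$$\ell(x)=\sqrt{2\log\max(x,1)}.$$

**Example 1.** *Each of $q$ covariates may enter linearly. After that it may be transformed along the route $x^2,x^3,\dots$ or along the route $x^{1/2},x^{1/3},\dots$, but not along both, and each term requires the previous one. This is one of Farcomeni's uses for anti-hierarchical constraints. We shall find that $\kappa=2\ell(q)+O(1)$, however long the routes are.*

### 2.1 Constraint specification

The hierarchy is a strict partial order $\prec$ on $\{1,\dots,g\}$, where $i\prec j$ means that group $j$ requires group $i$. A set is *hierarchical* if it contains everything that its members require. The *height* of a set is the largest number of elements in a chain inside it. We write $h$ for the height of the whole hierarchy.

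**Definition 1.** *A **constraint system** consists of a hierarchy and a family of forbidden sets of groups. A **model** is a hierarchical set that contains no forbidden set. The system is **pairwise** if the forbidden sets are some pairs, called conflicts, together with all sets of more than $s$ groups, for some $s\le g$.*

Farcomeni's constraints, read at the level of groups, give the pairwise systems with $s=g$. We assume that some nonempty model exists. We shall often use the fact that a hierarchical subset of a model is a model.

Let $M(\beta)=\{j:\beta_{G_j}\ne0\}$ and $\theta_j=\sqrt n\,\beta_{G_j}/\sigma$. For $\mu>0$ put
$$\Theta(\mu)=\{\beta:\ M(\beta)\text{ is a model, and }\|\theta_j\|\ge\mu\text{ for all }j\in M(\beta)\}.$$
A selector $\hat M$, possibly randomized, is *$\alpha$-correct at level $\mu$* if $\Pr_\beta(\hat M\neq M(\beta))\le\alpha$ for every $\beta\in\Theta(\mu)$.

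### 2.2 The threshold

For a model $V$, let $A(V)$ be the set of $j\notin V$ such that $V\cup\{j\}$ is a model. Let $F_k(V)$ be the number of ordered $k$-tuples of distinct elements of $A(V)$ whose union with $V$ is a model, with $F_0(V)=1$.

**Definition 2.** *The **threshold** of a constraint system is*
$$\kappa=\max\left\{\ell(k)+\ell\!\left(\frac{F_k(V)}{F_{k-1}(V)}\right):\ V\text{ a model},\ k\ge1,\ F_k(V)>0\right\}.\tag{1}$$

The ratio in (1) is the average number of ways to make a $k$-th addition after $k-1$ others. The first term is the price of missing none of $k$ true groups. The second is the price of rejecting all their competitors. With $D=\max_V|A(V)|$, we have
$$\ell(D)\le\kappa\le2\ell(D).\tag{2}$$

In Example 1, $D\le2q$ and $F_k(\emptyset)/F_{k-1}(\emptyset)=q-k+1$. Taking $k=\lceil q/2\rceil$ and using (2) gives the announced value.

### 2.3 A sequential strategy for model choice

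The *scan* from a model $V$ asks a series of questions of the form "is $j$ in the model?".

1. Set $S:=V$.
2. Let the list $U$ consist of the elements of $A(S)$ that have not been listed before. If it is empty, return $S$. Otherwise a new *round* begins.
3. Choose $j\in U$, ask about it, and remove it from $U$. If the answer is yes, set $S:=S\cup\{j\}$ and then $U:=U\cap A(S)$.
4. Repeat step 3 until $U$ is empty, then return to step 2.

Let $W_j=X_{G_j}'Y/(\sigma\sqrt n)$ and fix $t\ge1$. The *data answer* to a question is yes if and only if
$$\|W_j\|>\sqrt m+\ell(|U|)+t,\tag{3}$$
where $U$ is the list at the time of asking, including $j$.

The cutoff in (3) falls as the list shrinks. We therefore want to order the questions so that few true groups meet a high cutoff. We use one of two rules, breaking ties by index.

**Degree rule** (pairwise systems). Choose a group with the most conflicts inside $U$.

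**Counting rule** (all systems). Let $S_0$ be the value of $S$ at the start of the round. Let $k$ be the least power of two with $|U|>F_k(S_0)^{1/k}$. This $k$ never decreases during the round, and the questions that share a value of $k$ form a *phase*. If $a$ groups have been accepted in the current phase, consider the ordered $(k-a)$-tuples of distinct elements of $U$ whose union with $S$ is a model. Choose an element of $U$ that begins the fewest of them. Appendix B shows that $a<k$ always holds.

**Remark 1.** *The degree rule comes from the graph container algorithm of Kleitman and Winston (1982). The counting rule is a fixed-size analogue of a rule of Campos and Samotij (2024), who query a vertex of low occupancy probability. Top-down testing on trees appears in Soni and Haupt (2014).*

## 3 Frequentist properties

**Theorem 1.** *For each $\alpha\in(0,1)$ there is a constant $C_\alpha$ with the following property. Take any constraint system, any $n$, and any design whose columns have squared norm at most $n$. If some selector is $\alpha$-correct at level $\mu$, then*
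$$\mu\ge\kappa-C_\alpha.$$

*Proof.* See Appendix A. □

The theorem allows $p>n$ and collinear columns. It applies to every prior and to every way of choosing a model from the posterior.

**Theorem 2.** *Take any constraint system, assume $X'X=nI$, and let $\alpha\in(0,1)$.*

*(a) The scan from the empty model, with the counting rule, data answers and $t=\ell(7(h+1)/\alpha)$, is $\alpha$-correct at level $\kappa+\sqrt m+4+2t$.*

*(b) There is an absolute constant $C$ such that, whenever*
$$\mu\ge\kappa+C\sqrt m+C\sqrt{\log\frac{\kappa+2}{\alpha}},\tag{4}$$
*some randomized selector is $\alpha$-correct at level $\mu$. For pairwise systems it can be computed from $X$, $Y$, $\sigma$, $\mu$, $\alpha$ and the constraints in time polynomial in $n$, $p$ and $\log(1/\alpha)$.*

*Proof.* See Appendix B. □

Running times count real operations and random draws at unit cost.

For bounded $h$ and $m$, part (a) and Theorem 1 locate the critical signal within an additive constant. In part (b), neither $h$ nor $g$ appears in the remainder. A single scan cannot achieve this, since in a long enough hierarchy some data answer will be wrong. The proof instead builds a list that has at most $4e^{2r}$ models at distance $r$ from the truth, for every $r$, and uses a small part of the data to choose among them. We do not know whether the term $\sqrt{\log(\kappa+2)}$ is needed.

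Applying the two theorems for each fixed $\alpha$ gives a sharp transition.

**Corollary 1.** *Consider orthogonal designs and constraint systems with $\kappa\to\infty$ and $m=o(\kappa^2)$, and fix $\varepsilon\in(0,1)$. The minimax probability of wrong selection over $\Theta(\mu)$ tends to 1 if $\mu\le(1-\varepsilon)\kappa$, and to 0 if $\mu\ge(1+\varepsilon)\kappa$.*

Posterior model choice reaches the same threshold when the coefficients are bounded.

**Proposition 1.** *Suppose that some selector is $\alpha$-correct at level $\mu$. For $\mu\le B<\infty$, let $\Theta_B$ be the part of $\Theta(\mu)$ where $\max_j\|\theta_j\|\le B$. There is a prior $\pi$ on $\Theta_B$ such that*
$$E_\beta\big[\{1-\pi(M(\beta)\mid Y)\}^2\big]\le2\alpha\qquad\text{for all }\beta\in\Theta_B.$$
*In particular, the median model and the most probable model both equal $M(\beta)$ with probability at least $1-8\alpha$.*

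This follows from the least favourable prior argument of Wald (1950), and the prior is not explicit.

The selector in Theorem 2(b) never evaluates $\kappa$. The next result shows why this matters.

**Proposition 2.** *Fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm returns a number in $[\kappa,(2-\varepsilon)\kappa]$ for every pairwise system, even when there is no hierarchy and $s=g$.*

Both propositions are proved in Appendix C.

## 4 Examples

All groups in this section are singletons.

**Example 2** (a size bound alone). *Here $\kappa=\max_{k\le s}\{\ell(k)+\ell(p-k+1)\}=\ell(s)+\ell(p)+O(1)$, in agreement with Butucea et al. (2018). By Theorem 1, no normalized design improves on this by more than a constant.*

**Example 3** (a hierarchy alone). *Each $A(V)$ is an antichain, each antichain lies in some $A(V)$, and any subset of $A(V)$ can be added to $V$. Hence $\kappa=2\ell(w)+O(1)$, where $w$ is the size of the largest antichain. Exclusions can change this greatly. On a complete $d$-ary tree with mutually exclusive siblings, $\kappa=\ell(d)$ at every height $h\ge2$.*

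**Example 4** (exclusions alone). *Let $p=b^4$. First form $b$ equal blocks, and let variables in the same block exclude each other. Then $F_k(\emptyset)/F_{k-1}(\emptyset)=p\{1-(k-1)/b\}$, and*
$$\kappa=\ell(p)+\ell(b)+O(1)=\tfrac32\ell(p)+O(1).$$
*Next form blocks of size $b$, and let variables in different blocks exclude each other. Then*
$$\kappa=\max\{\ell(p),2\ell(b)\}+O(1)=\ell(p)+O(1).$$
*The two systems have the same $p$, the same $D$ and the same largest model size. Yet the first needs asymptotically $9/4$ times the squared signal of the second.*

**Example 5** (indifference weights). *Take one father variable with $p-1$ children, so that $\kappa^2\le8\log p$, and let $X'X=nI$. Use Farcomeni's prior with all weights $1/2$, known $\sigma$, a point mass spike, and independent slabs of variance $\tau^2\ge10^4\sigma^2/n$. The posterior odds of including the father, variable 1, are*
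$$O=K_1\prod_{j=2}^p\frac{1+K_j}{2},$$
*where the Bayes factors satisfy $K_j\le e^{W_j^2/2}/100$.*

*Suppose only the father is active, with $\theta_1=\mu$. Since $Ee^{W_j^2/4}=\sqrt2\,e^{\theta_j^2/2}$ and $\sqrt{1+K}\le1+\sqrt K$, we get $E\sqrt O\le e^{\mu^2/2}(0.81)^{p-1}$. This tends to zero even when $\mu^2=0.4p$, and the median model then omits the father with probability tending to one. Farcomeni suggests lower weights when predictors are numerous, and the example shows the cost of not following that advice.*

## 5 Extension to correlated designs

Suppose the least eigenvalue of $X'X/n$ is at least $\lambda>0$, and let $\hat\beta$ be the least squares estimate. The covariance of $\sqrt{n\lambda}\,\hat\beta/\sigma$ is at most $I$, and adding independent Gaussian noise makes it equal to $I$. Using the resulting vector as $W$, Theorem 2 holds with all levels divided by $\sqrt\lambda$. For normalized columns the bounds therefore still match to first order when $\lambda\to1$. We do not claim that they match for other designs.

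## A Proof of Theorem 1

We first show that one of $k$ coefficients can be lowered by nearly $\ell(k)$ without being noticed. The tool is a truncated second moment, as in Ingster (1997). A small random perturbation of the coefficients makes it work for every design. We then pass from the lowered coefficient to zero by a change of measure, in the spirit of Shannon *et al.* (1967).

Put $\eta=(1-\alpha)/5$ and $c=\ell(1/\eta)$. A standard normal variable exceeds $c$ with probability at most $\eta/2$.

**Lemma 1.** *There is a constant $c_\eta$ with the following property. Let $x_1,\dots,x_k$ have norm at most 1, and put $\omega=1/\ell(2k/\eta)$ and $\Sigma=I+\omega^2\sum_jx_jx_j'$. If $0\le r\le\max\{0,\ell(k)-c_\eta\}$, then the total variation distance between $N(0,\Sigma)$ and $k^{-1}\sum_jN(-rx_j,\Sigma)$ is at most $\eta$.*

*Proof.* Let $K_k=1+\omega^{-2}=1+2\log(2k/\eta)$, and define
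$$a=\sup_{k\ge2}\frac{2\log(K_k/\eta^2)}{\ell(k)}<\infty,\qquad c_\eta=c+a.$$
We may assume $r>0$. Then $k\ge2$ and $0<r+c\le\ell(k)-a$, so
$$(r+c)^2/2\le\log k-a\ell(k)/2\le\log(\eta^2k/K_k).\tag{5}$$

Multiply the observation by $-\Sigma^{-1/2}$. The vectors $u_j=\Sigma^{-1/2}x_j$ have norm at most 1, and their Gram matrix has operator norm at most $\omega^{-2}$. Append $k$ coordinates, and replace $u_j$ by the unit vector $(u_j,\sqrt{1-\|u_j\|^2}\,e_j)$. The old laws are marginals of the new ones, so the distance does not decrease. The new Gram matrix $R$ is a correlation matrix of norm at most $K_k$.

The likelihood ratio is now $\Psi=k^{-1}\sum_je^{rZ_j-r^2/2}$, where $Z\sim N(0,R)$ under the first law. Let $f(z)=e^{rz-r^2/2}1_{z\le r+c}$. Then
$$1-\eta/2\le Ef(Z_1)\le1,\qquad Ef(Z_1)^2\le\sup f\le e^{(r+c)^2/2}.$$

If $f_d$ are the coefficients of $f$ in the orthonormal Hermite basis, then $\operatorname{Cov}\{f(Z_i),f(Z_j)\}=\sum_{d\ge1}f_d^2R_{ij}^d$. For every $d\ge1$ we have $\sum_{i,j}R_{ij}^d\le kK_k$. For $d=1$ this follows from the norm bound, and for $d\ge2$ the sum is at most $\operatorname{tr}R^2\le kK_k$.

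By (5), the average $\tilde\Psi=k^{-1}\sum_jf(Z_j)$ therefore has variance at most $\eta^2$. Hence
$$E|\Psi-1|\le E(\Psi-\tilde\Psi)+E|\tilde\Psi-E\tilde\Psi|+(1-E\tilde\Psi)\le2\eta,$$
and the distance is half the left side. □

Fix $V$ and $k$ with $F_k(V)>0$, and put $N=F_k(V)/F_{k-1}(V)$. Only the first variable of each group will receive a nonzero coefficient. Thus $Y/\sigma\sim N(\sum_j\theta_jx_j,I)$, with scalar $\theta_j$ and $\|x_j\|\le1$. Set
$$r=\min\big\{\mu+1,\ \max\{0,\ell(k)-c_\eta\}\big\}.$$

Draw $(J_1,\dots,J_k)$ uniformly from the tuples counted by $F_k(V)$, and let $T$ be the set of its entries. Let $\xi_1,\dots,\xi_k$ be independent standard normals. We consider three joint laws of these variables and the data.

- Under $P$, $\theta_j=\mu$ on $V$, $\theta_{J_i}=\mu+1+\omega\xi_i$ for $i\le k$, and all other coefficients vanish.
- Under $Q$, the coefficient $\theta_{J_k}$ is lowered by $r$, and the rest is unchanged.
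- Under $P_0$, the coefficient $\theta_{J_k}$ is set to zero, and the rest is unchanged.

Let $\mathcal E=\{\hat M=V\cup T\}$. Except with probability $\eta$, all $|\omega\xi_i|\le1$, and then the parameter under $P$ lies in $\Theta(\mu)$. So $P(\mathcal E)\ge1-\alpha-\eta=4\eta$. Given $T$, the index $J_k$ is uniform on $T$. Lemma 1, applied conditionally on $T$, gives $Q(\mathcal E)\ge3\eta$.

Now condition on the tuple and on $\xi$, with $|\omega\xi_k|\le1$. The laws of $Y/\sigma$ under $Q$ and $P_0$ have identity covariance, and their means are at most $d=\mu+2-r$ apart. Their likelihood ratio exceeds $e^{(d+c)^2/2}$ with $Q$-probability at most $\eta$. Averaging gives
$$3\eta\le Q(\mathcal E)\le2\eta+e^{(d+c)^2/2}P_0(\mathcal E).$$

Under $P_0$, the law of the data depends on the tuple only through $(J_1,\dots,J_{k-1})$. There are at most $F_{k-1}(V)$ such initial segments. For each of them, different values of $J_k$ give disjoint events $\{\hat M=V\cup T\}$. Hence $P_0(\mathcal E)\le1/N$. It follows that $2\log N\le(d+c)^2+c^2$, and so
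$$\ell(N)\le\mu-r+2+2c.\tag{6}$$

If $r\ge\ell(k)-c_\eta$, then (6) gives $\ell(k)+\ell(N)\le\mu+c_\eta+2+2c$.

Otherwise $r=\mu+1$, and (6) gives $\ell(N)\le1+2c$. Applying (6) to tuples of length one, for which $r=0$, we also get $\ell(k)\le\ell(|A(V)|)\le\mu+2+2c$. So $\ell(k)+\ell(N)\le\mu+3+4c$.

Maximizing over $V$ and $k$ proves the theorem. □

## B Proof of Theorem 2

Write $M$ for the true model. The vectors $W_j\sim N(\theta_j,I)$ are independent. For a standard normal vector $Z$ of dimension at most $m$ and for $z\ge0$, we use the standard bounds
$$\Pr(\|Z\|>\sqrt m+z)\le e^{-z^2/2},\qquad\Pr(\|\theta+Z\|\le\|\theta\|-z)\le e^{-z^2/2}.\tag{7}$$

### B.1 The scan and part (a)

**Lemma 2.** *If $F_k(V)>0$, then $\ell(k)+\ell(F_k(V)^{1/k})\le\kappa+\sqrt2$.*

*Proof.* Write $F_k(V)$ as the product of the ratios $F_i(V)/F_{i-1}(V)$. By (1) and Minkowski's inequality,
$$\ell(F_k(V)^{1/k})\le\Big[\frac1k\sum_{i\le k}\{\kappa-\ell(i)\}^2\Big]^{1/2}\le\kappa-\ell(k)+\Big[\frac1k\sum_{i\le k}\{\ell(k)-\ell(i)\}^2\Big]^{1/2}.$$
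Finally, $\{\ell(k)-\ell(i)\}^2\le2\log(k/i)$ and $\sum_{i\le k}\log(k/i)\le k$. □

**Lemma 3.** *Under the counting rule, whatever the answers, a phase with parameter $k$ has fewer than $k$ acceptances.*

*Proof.* Let $\Phi$ be the number of $(k-a)$-tuples considered by the rule. At the start of the phase $\Phi\le F_k(S_0)$. Indeed, if $T\subseteq U\subseteq A(S_0)$ and $S\cup T$ is a model, then its hierarchical subset $S_0\cup T$ is a model.

A rejection does not increase $\Phi$. After the acceptance of $j$, the new $\Phi$ is at most the number of old tuples that begin with $j$, hence at most $\Phi/|U|$. Throughout the phase $|U|>F_k(S_0)^{1/k}$, so $k$ acceptances would leave $\Phi<1$. But $\Phi$ would then count the empty tuple and equal 1. □

For models $V\subseteq M'$, the *truthful scan* for $M'$ starts at $V$ and answers yes exactly on $M'$. It does not depend on the data. Let $\operatorname{err}(V,M')$ be the number of its questions at which the data answer (3) differs from the truthful one.

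Once an element of $M'$ is listed, it stays addable until it is accepted. So each round accepts all minimal elements of $M'\setminus S_0$. Consequently the truthful scan returns $M'$, and it has at most $H$ rounds if $M'\setminus V$ has height less than $H$. Each round has at most $D$ questions, and no group is asked about twice.

**Lemma 4.** *Suppose $\|\theta_j\|\ge\kappa+\sqrt m+4+2t$ for all $j\in M$, and fix a model $V\subseteq M$. Then $\operatorname{err}(V,M)$ is a sum of independent indicators. Each round contributes to its mean at most $7e^{-t^2/2}$ under the counting rule, and at most $(4+2\log D)e^{-t^2/2}$ under the degree rule.*

*Proof.* The questions are fixed and concern distinct groups, which gives independence.

Within a round the list sizes are distinct. By (7) and $t\ge1$, groups outside $M$ contribute at most
$$\sum_{N\ge1}e^{-(\ell(N)+t)^2/2}\le e^{-t^2/2}\sum_{N\ge1}\frac{e^{-\ell(N)}}N\le2e^{-t^2/2}.$$
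Here and below we compare with $\int_0^\infty e^{-\sqrt{2u}}du=1$. It remains to treat the groups in $M$.

*Counting rule.* Since $|U|\le F_1(S_0)$, we have $k\ge2$. Minimality of $k$ gives $|U|\le F_{k/2}(S_0)^{2/k}$, so $\ell(|U|)+\ell(k/2)\le\kappa+\sqrt2$ by Lemma 2. By (7), a true group in this phase is missed with probability at most
$$e^{-(\ell(k/2)+t)^2/2}\le(2/k)\,e^{-\ell(k/2)}e^{-t^2/2}.$$
By Lemma 3, the total over all phases is at most
$$2e^{-t^2/2}\sum_{i\ge0}e^{-\ell(2^i)}\le2(1+1/\log2)\,e^{-t^2/2}<5e^{-t^2/2}.$$

*Degree rule.* At a given question let $N=|U|$, let $\Delta$ be the largest number of conflicts that a group has inside $U$, and let $s'=s-|S|\ge1$. Put $u=\min\{s',N/(1+\Delta)\}$ and $k=\lceil u/2\rceil$.

Then $k\le s'$ and $(k-1)(1+\Delta)<N/2$. Choosing conflict-free elements of $U$ one at a time gives $F_k(S)\ge(N/2)^k$. By Lemma 2,
$$\ell(N)+\ell(u)\le\kappa+\sqrt2+2\ell(2)<\kappa+4.$$
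So a true group is missed with probability at most
$$\frac{e^{-t^2/2}}u\le e^{-t^2/2}\Big(\frac1{s'}+\frac{1+\Delta}N\Big).$$
Each acceptance lowers $s'$ by one and lowers $N$ by at least $1+\Delta$. Over the acceptances of a round, each of the two fractions therefore sums to at most $\sum_{i\le D}1/i\le1+\log D$. □

If $\operatorname{err}(\emptyset,M)=0$, the scan with data answers is the truthful scan and returns $M$. By Lemma 4 this fails with probability at most $7(h+1)e^{-t^2/2}=\alpha$. Part (a) follows.

### B.2 Part (b)

We use the degree rule for pairwise systems and the counting rule otherwise. Set
$$\Lambda=4+\mu^2/2,\qquad t=\ell(5600\Lambda^4/\alpha),\qquad y=\ell(10^6/\alpha^2),\qquad\nu=\sqrt m+2y.$$
By (2), $\Lambda\ge4+\log D$. For an absolute constant $C_1$,
$$4+2t+4y\le C_1\sqrt{\log\frac{\mu+2}\alpha}\le C_1\sqrt{\log\frac{\kappa+2}\alpha}+\frac{\mu-\kappa}2+\frac{C_1^2}2.$$
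Hence (4), with $C$ large enough, implies
$$\mu-2\nu\ge\kappa+\sqrt m+4+2t.\tag{8}$$

**Splitting the data.** Let $a_2=a_3=\nu/\mu$ and $a_1=(1-2\nu^2/\mu^2)^{1/2}$. Draw independent standard normal vectors $Z',Z''$, and apply to $(W,Z',Z'')$ an orthogonal $3\times3$ matrix with first column $(a_1,a_2,a_3)'$. This standard device gives independent vectors $W^{(i)}\sim N(a_i\theta,I)$.

From now on the data answers use $W^{(1)}$. Since $a_1\mu\ge\mu-2\nu$, Lemma 4 applies by (8).

Define the bits $b_j=1\{\|W_j^{(2)}\|>\sqrt m+y\}$, and define $b'_j$ likewise from $W^{(3)}$. By (7), each bit differs from $1_{j\in M}$ with probability at most $(\alpha/1000)^2$. The bits are independent, so for any fixed $r$ of them,
$$\Pr(\text{at least half are wrong})\le2^r(\alpha/1000)^r=(\alpha/500)^r.\tag{9}$$

**Short lists.** For a model $V$ and an integer $r\ge1$, put $H_r=\lceil4r\Lambda\rceil\le5r\Lambda$. Let $\mathcal L(V,r)$ be the set of models $M'\supseteq V$ such that $M'\setminus V$ has height less than $H_r$ and $\operatorname{err}(V,M')\le r/\Lambda$.

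**Lemma 5.** *For every value of the data, $|\mathcal L(V,r)|\le e^{2r}$. If $V\subseteq M$ is fixed and $M\setminus V$ has height less than $H_r$, then*
$$\Pr\{M\notin\mathcal L(V,r)\}\le\rho^{\lfloor r/\Lambda\rfloor+1},\qquad\text{where }\rho=\frac{\alpha}{200\Lambda}.$$

*Proof.* The truthful scan of a member of the list has at most $H_rD$ questions. It can be reconstructed from the positions at which it overrules the data. We use $\sum_{i\le a}\binom Ni\le(eN/a)^a$, valid for real $0<a\le N$. The number of possible sets of positions is then at most
$$(5eD\Lambda^2)^{r/\Lambda}\le e^{2r},$$
because $\log(5eD)\le\Lambda$ and $2\log\Lambda\le\Lambda$.

By Lemma 4, $\operatorname{err}(V,M)$ has mean $\zeta\le10r\Lambda^2e^{-t^2/2}$. A sum of independent indicators reaches $i=\lfloor r/\Lambda\rfloor+1$ with probability at most
$$\zeta^i/i!\le(e\zeta/i)^i\le(28\Lambda^3e^{-t^2/2})^i=\rho^i.\qquad\square$$

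The selector has four steps. It returns the empty model if any step cannot be carried out.

**Step 1: a starting model.** Let $L=\lceil\log g\rceil+2$. For each pair $i\prec j$, fix a longest chain from $i$ to $j$, and retain it if it has at least $L$ elements. Call a retained chain *positive* if at least half of its bits $b$ equal 1. Let $V_0$ be the smallest hierarchical set that contains the least elements of all positive chains.

By (9), except with probability $g^2(\alpha/500)^L\le\alpha/4$, every retained chain inside $M$ is positive and no retained chain disjoint from $M$ is positive. Suppose this holds.

A chain whose least element is outside $M$ is disjoint from $M$, so $V_0\subseteq M$. If $M\setminus V_0$ contained a chain of $L$ elements from $i$ to $j$, the retained chain from $i$ to $j$ would lie in $M$. That would force $i\in V_0$. Hence $M\setminus V_0$ has height less than $L\le H_L$.

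**Step 2: candidates.** Form $\mathcal L_0=\mathcal L(V_0,L)$, which has at most $e^{2L}\le e^6g^2$ members. Since $V_0$ is independent of $W^{(1)}$, Lemma 5 applies. The probability that Step 1 succeeds but $M\notin\mathcal L_0$ is at most $\rho$.

**Step 3: thinning.** Let $R_r$ contain each group independently with probability $1/(4r)$. For a model $M'$, let $V_r(M')$ be the smallest hierarchical set containing $M'\cap R_r$. Nearby models usually receive the same $V_r$, as in the coordinate sampling of Indyk and Motwani (1998). Define
$$q_r(M')=\Pr\big\{M'\in\mathcal L(V_r(M'),r)\ \big|\ W^{(1)}\big\},$$
and let $\mathcal P$ be the set of models with $q_r\ge1/2$ for all $r=1,\dots,g$.

*Claim 1: for every value of the data, at most $4e^{2r}$ members of $\mathcal P$ differ from $M$ in exactly $r$ groups.*

For such an $M'$, the set $R_r$ avoids $M\triangle M'$ with probability at least $3/4$, and then $V_r(M')=V_r(M)$. So $M'$ belongs to $\mathcal L(V_r(M),r)$ with probability at least $1/4$ over $R_r$. That list never has more than $e^{2r}$ members. Summing over $M'$ proves the claim.

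*Claim 2: except with probability $32\Lambda\rho$, we have $q_r(M)\ge3/4$ for all $r\le g$.*

Any antichain $I\subseteq M$ has at most $D$ elements. Indeed, the groups lying strictly below some member of $I$ form a model $V$ with $I\subseteq A(V)$.

Give $i\in M$ the rank $k$ if the longest chain in $M$ with least element $i$ has $k$ elements. Elements of equal rank form an antichain. Suppose $M\setminus V_r(M)$ has height at least $H_r$. This set is closed upwards in $M$, so it contains an element $i$ of rank exactly $H_r$. There are at least $H_r$ elements $j\succeq i$ in $M$, and none of them lies in $R_r$. So this event has probability at most
$$D\{1-1/(4r)\}^{H_r}\le De^{-\Lambda}<1/8.$$

For every other value of $R_r$, Lemma 5 applies with $V=V_r(M)$. Markov's inequality now gives
$$\Pr\{q_r(M)<3/4\}\le8\rho^{\lfloor r/\Lambda\rfloor+1}.$$
Each exponent occurs for at most $2\Lambda$ values of $r$. The sum over $r$ is thus at most $16\Lambda\rho/(1-\rho)\le32\Lambda\rho$, which proves the claim.

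The selector estimates $q_r(M')$ by sampling $R_r$, for all $M'\in\mathcal L_0$ and $r\le g$. By Hoeffding's inequality, $O(\log(2g/\alpha))$ samples for each estimate make all errors at most $1/8$, except with probability $\alpha/4$. It keeps the candidates whose estimates are all at least $5/8$. Outside the exceptional events so far, $M$ is kept and every kept model lies in $\mathcal P$.

**Step 4: the final choice.** Return a kept model nearest to $b'$ in Hamming distance.

A model at distance $r$ from $M$ can be as near as $M$ only if at least half of the $r$ relevant bits are wrong. The set $\mathcal P$ is independent of $b'$. By Claim 1 and (9), the probability that this happens for some member of $\mathcal P$ other than $M$ is at most
$$\sum_{r\ge1}4e^{2r}(\alpha/500)^r\le\alpha/4.$$
Since $\rho+32\Lambda\rho\le\alpha/4$, the total probability of error is at most $\alpha$.

**Running time.** For a pairwise system, computing $A(S)$, finding longest chains and running one scan all take polynomial time.

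To form $\mathcal L_0$, explore the tree of answers from $V_0$. Follow only branches with at most $L/\Lambda$ overruled answers and at most $H_L$ rounds. The count in Lemma 5 bounds the number of leaves by $e^{2L}\le e^6g^2$, and the depth is at most $g$. Then check each resulting model for membership.

Each sample in Step 3 needs one height computation and one truthful scan. The whole procedure is therefore polynomial, and it uses neither $\kappa$ nor $D$. □

## C Proofs of the propositions

*Proof of Proposition 1.* For a rule $q$ that maps the data to a probability vector on models, let $R(\beta,q)=E_\beta\|q(Y)-e_{M(\beta)}\|^2$. The conditional law of an $\alpha$-correct selector given $Y$ has $R\le2\alpha$ on $\Theta_B$. The Bayes risk $\mathcal R(\pi)=\inf_q\int R(\beta,q)\,d\pi(\beta)$ is therefore at most $2\alpha$. It is attained by the posterior vector $q^\pi$.

Each $R(\cdot,q)$ is continuous on the compact set $\Theta_B$. So $\mathcal R$ is upper semicontinuous for weak convergence, and it has a maximizer $\pi$. For $\beta\in\Theta_B$ and $u\in(0,1)$, put $\pi_u=(1-u)\pi+u\delta_\beta$. Then
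$$\mathcal R(\pi)\ge\mathcal R(\pi_u)\ge(1-u)\mathcal R(\pi)+uR(\beta,q^{\pi_u}),$$
so $R(\beta,q^{\pi_u})\le2\alpha$.

Gaussian densities are positive, so $q^{\pi_u}\to q^\pi$ pointwise as $u\to0$. Bounded convergence gives $R(\beta,q^\pi)\le2\alpha$, which implies the stated inequality. By Markov's inequality, $\pi(M(\beta)\mid Y)>1/2$ with probability at least $1-8\alpha$. A model with posterior mass above $1/2$ is both the median and the mode. □

*Proof of Proposition 2.* Zuckerman (2007), strengthening Håstad (1999), proved that for every $u>0$ it is NP-hard to approximate the independence number $a$ of a graph on $g$ vertices within a factor $g^{1-u}$.

Take the edges of the graph as conflicts. By (1), $\kappa\le\ell(a)+\ell(g)$. For $k=\lceil a/2\rceil$ we have $F_k(\emptyset)\ge(a/2)^k$, so Lemma 2 gives $\kappa\ge2\ell(a)-4$. Hence
$$a\le g^u\ \Rightarrow\ \kappa\le(1+\sqrt u)\,\ell(g),\qquad a\ge g^{1-u}\ \Rightarrow\ \kappa\ge2\sqrt{1-u}\,\ell(g)-4.$$
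For small enough $u$ and large $g$, any number in $[\kappa,(2-\varepsilon)\kappa]$ rules out one of these two cases. It thereby determines $a$ within a factor $g^{1-u}$. □
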